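# Exact Duality and Hyperbolicity in the Hard Case of Hermitian Rank-One Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-one decomposition theorems of Ai, Huang and Zhang solve complex quadratic programs with four homogeneous constraints by semidefinite programming, except in one "hard case". We determine what replaces semidefinite duality in that case. Consider a Hermitian form on the unit sphere under three further Hermitian constraints, and suppose that the Lagrangian dual has an optimal solution at which the least eigenvalue is multiple. We prove that the true optimal value is a minimax of the *second* eigenvalue along rays issuing from that solution.

The formula comes from a description of the right-hand sides for which four Hermitian equations have a positive semidefinite solution but no solution of rank at most one. With no regularity assumption, they form at most four convex cones, and four can occur. After common null vectors are removed, each cone is, up to its boundary, polar to a hyperbolicity cone of the determinant. We also obtain a Finsler lemma for four Hermitian forms in at least three variables. All results hold for real symmetric matrices with one form fewer, the Finsler lemma then requiring at least five variables.

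**Keywords:** rank-one decomposition, duality gap, hyperbolic polynomial, joint numerical range, quadratic optimization.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 15A60.

## 1 Introduction

Ai, Huang and Zhang [2, Theorem 2.3] showed that a positive semidefinite solution of four Hermitian equations $A_i\bullet X=\delta_i$, of order at least three, can be replaced by a rank-one solution. They require that no nonzero positive semidefinite matrix annihilate all the $A_i$. Their Example 3 exhibits one right-hand side for which the conclusion fails without this condition. In their optimization models the same obstruction appears as the hard case, in which the semidefinite programming (SDP) relaxation returns a matrix of rank two. There they sample random directions to obtain a feasible point. We ask two questions. What is the set of *all* right-hand sides for which the theorem fails? And what is the optimal value in the hard case?

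Ai and Zhang [4], for the Celis–Dennis–Tapia (CDT) problem, and Ai, Liang and Yuan [3], for three real or four complex constraints, characterized when a duality gap occurs. These tests do not give its size. Yuan [17] showed that, for suitable multipliers, the Lagrangian Hessian at a CDT solution has at most one negative eigenvalue. Bomze and Overton [8] gave optimality conditions in terms of copositivity. General algebraic methods treat a fixed number of constraints in polynomial time [5, 6], and the CDT problem can be solved by enumerating multipliers [15]. Our contribution here is an exact duality formula. It involves only eigenvalues, on a set of multipliers of dimension three, or two in the real case.

The closest work on the geometric side is that of Blekherman and Dunbar [7], which extends a theorem of Agrachev [1]. They use spectral sequences to study three *real* forms with no common zero and a *smooth* determinantal curve. Outside small dimensions the determinant is then hyperbolic, with a hyperbolicity cone whose matrices have zero or two negative eigenvalues. They also relate infeasibility of systems of inequalities to the position of this cone. Thus, in that setting, the hyperbolicity and the polarity proved below are due to them. We treat Hermitian forms as well, allow singular determinants and common zeros, and describe and count the missing cones. Our method is a connectedness argument on two-dimensional subspaces. For criteria that guarantee convexity of related sets, see [2, 10, 14].

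Section 2 states three theorems, and Section 3 proves them. Section 4 applies the duality formula to the models of [2]. Section 5 draws consequences for Yuan's lemma and for joint numerical ranges. Section 6 describes a solution procedure.

**Notation.** Throughout, either
$$\mathbf F=\mathbf C\ \text{ and }\ m=4,\qquad\text{or}\qquad \mathbf F=\Re\ \text{ and }\ m=3 .$$
The space of self-adjoint $n\times n$ matrices over $\mathbf F$ is $\mathcal H^n$, with $n\ge2$. Thus $m=\dim\mathcal H^2$ and $m-2=\dim_\Re\mathbf F$. We write $A\bullet X=\operatorname{tr}AX$ and order eigenvalues as $\lambda_1\le\dots\le\lambda_n$. A *plane* is a two-dimensional subspace of $\mathbf F^n$, and $B|_P$ is the restriction of the form $B$ to $P$. The polar of $S\subseteq\Re^m$ is $S^\circ=\{b:\langle y,b\rangle\le0\ \forall y\in S\}$.

A real homogeneous polynomial $g$ is *hyperbolic* with respect to $e$ if $g(e)\ne0$ and $s\mapsto g(y+se)$ has only real roots for every real $y$. By Gårding's theorem [9], the component of $\{g\neq0\}$ containing $e$ is then convex. It is called a *hyperbolicity cone*.

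## 2 The Main Results

Let $B_0,\dots,B_{m-1}\in\mathcal H^n$, and let $\mathcal Y\subseteq\Re^{m-1}$ be nonempty, closed and convex. Put
$$B(y)=\sum_{i=1}^{m-1}y_iB_i,\qquad H(y)=B_0+B(y),\qquad f(x)=\sup_{y\in\mathcal Y}x^{\rm H}H(y)x,$$
and consider
$$p=\min_{\|x\|=1}f(x)\in\Re\cup\{+\infty\},\qquad d=\sup_{y\in\mathcal Y}\lambda_1(H(y)).$$
When $\mathcal Y$ is a product of copies of $\Re$ and $\Re_+$, the number $p$ is the minimum of $x^{\rm H}B_0x$ on the sphere under the constraints $x^{\rm H}B_ix=0$ or $x^{\rm H}B_ix\le0$, respectively. The number $d\le p$ is the SDP bound.

**Theorem 2.1.** *Suppose that $d$ is attained at $y^*\in\mathcal Y$, and let $E=\operatorname{Null}(H(y^*)-dI)$. For a unit vector $v\in\Re^{m-1}$ define*
$$S_v=\{y^*+sv:s\ge0\}\cap\mathcal Y,\qquad \phi(v)=\sup_{y\in S_v}\lambda_2(H(y)).$$
*If $\dim E=1$, then $p=d$. If $\dim E\ge2$, then*
$$p=\min_{\|v\|=1}\phi(v).\tag{2.1}$$
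*When $p>d$, the following also hold.*

*(a) $\dim E=2$, and $p\le\lambda_3(H(y^*))$ if $n\ge3$.*

*(b) For $d<t<p$, the component of $\{y\in\Re^{m-1}:\lambda_2(H(y))<t\}$ containing $y^*$ is bounded, convex and contained in $\mathcal Y$. Moreover,*
$$p=\sup_\Omega\ \min_{y\in\partial\Omega}\lambda_2(H(y)),\tag{2.2}$$
*where $\Omega$ ranges over the bounded open convex sets with $y^*\in\Omega\subseteq\mathcal Y$.*

*(c) If $\phi(v)<\infty$, there is a plane $P$ on which $H(y)\preceq\phi(v)I$ for all $y\in S_v$. For every such $P$, the space $E+P$ contains a unit vector $x$ with $f(x)\le\phi(v)$.*

Thus every ray gives an upper bound on $p$, every convex body around $y^*$ gives a lower bound, and the two families leave no gap.

The second theorem describes the underlying geometry. For $A_1,\dots,A_m\in\mathcal H^n$ write
$$A(y)=\sum_{i=1}^m y_iA_i,\qquad \mathcal A(X)=(A_i\bullet X)_{i=1}^m,\qquad q(x)=\mathcal A(xx^{\rm H}),$$
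$$R=q(\mathbf F^n),\qquad K=\{\mathcal A(X):X\succeq0\}=\operatorname{conv}R,\qquad D=\{y:\lambda_2(A(y))<0\}.$$
A *hole* is a connected component of $K\setminus R$. Passing to the orthogonal complement of the common null space of the $A_i$ changes neither $R$ nor $K$.

**Theorem 2.2.** *Let $A_1,\dots,A_m\in\mathcal H^n$ have no common null vector.*

*(a) There are at most four holes, and each is a convex cone.*

*(b) If $U$ is a hole, then $\det A(y)$ is hyperbolic and $\overline U=\Lambda^\circ$ for one of its hyperbolicity cones $\Lambda$. This cone is a component of $D$, and on it $A(y)$ has two negative and $n-2$ positive eigenvalues.*

*(c) Conversely, if $\Lambda$ is a component of $D$ and $\langle y,a\rangle<0$ for all nonzero $y\in\overline\Lambda$, then $a$ lies in a hole.*

In particular, $R$ is convex whenever $\det A(y)$ is not hyperbolic in any direction.

Three Hermitian forms in at least three variables with no common zero have a definite combination [2, Theorem 5.3]. The third theorem gives the corresponding statement for four forms.

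**Theorem 2.3.** *Let $n\ge3$ if $\mathbf F=\mathbf C$, and $n\ge5$ if $\mathbf F=\Re$. Suppose that $q(x)\ne0$ for all $x\ne0$. Then exactly one of the following holds.*

*(i) Some $A(y)$ is positive definite, and $R$ is a pointed closed convex cone.*

*(ii) Some $A(y)$ is positive semidefinite of rank $n-2$, and $R$ is a closed half-space.*

*(iii) $\det A(y)$ has a hyperbolicity cone $\Lambda$ on which $A(y)$ has exactly two negative eigenvalues, and $\Re^m\setminus R=\operatorname{int}\Lambda^\circ$ is a hole.*

*In particular, $q$ is not surjective.*

Case (i) is the situation of [2, Theorem 5.5] and [14]. The next examples illustrate the theorems and their limits.

**Example 1.** Let $\gamma>0$, $\mathcal Y=\Re^3$, $B_0=\operatorname{diag}(0,0,1)$ and $B_1=\operatorname{diag}(1,-1,\gamma)$. Let $B_2,B_3$ represent $2\operatorname{Re}\bar x_1x_2$ and $2\operatorname{Im}\bar x_1x_2$. The constraints force $x_1=0$ and $|x_2|^2=\gamma|x_3|^2$, so $p=1/(1+\gamma)$. The eigenvalues of $H(y)$ are $\pm\|y\|$ and $1+\gamma y_1$, so $d=0$ and $y^*=0$. One finds $\phi(v)=1/(1-\gamma v_1)$ for $v_1\le0$ and $\phi(v)=\infty$ otherwise, in agreement with (2.1). If we append $B_4=0$, then $\phi$ vanishes in the fourth coordinate direction. So (2.1) fails for four multipliers.

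**Example 2.** For the matrices of [2, Example 3], direct computation gives
$$\Re^4\setminus R=\Big\{b:\ 4b_4-3b_1>\sqrt{b_1^2+(b_2-b_1)^2+(b_3-b_1)^2}\Big\}.$$
This is case (iii) of Theorem 2.3. The point $(1,1,1,5/4)$ found in [2] lies in this cone.

**Example 3.** Let $q(x)=(\operatorname{Re}\bar x_2x_3,\ \operatorname{Re}\bar x_1x_3,\ \operatorname{Re}\bar x_1x_2,\ \operatorname{Im}\bar x_2x_3)$ on $\mathbf C^3$. Then $K=\Re^4$. Every $b$ with $b_4\ne0$ is attained: take $x_2=1$, $x_3=b_1+\boldsymbol ib_4$, and solve for $x_1$. When $b_4=0$ we may take $x$ real, and the attained points are those with $b_1b_2b_3>0$ together with the coordinate axes. There are four holes, each a closed octant of $\Re^3$ with its edges removed. Hence the bound four is sharp, and the first three forms show the same over $\Re$.

**Example 4.** The five Hermitian forms $q(x)=(\bar x_2x_3,\ \bar x_1x_2,\ \operatorname{Re}\bar x_1x_3)\in\mathbf C^2\times\Re$ have $K=\Re^5$. Every attained point $(\alpha,\beta,b)$ satisfies $\operatorname{Re}(\alpha\beta)=|x_2|^2b$. So the circle $(e^{\boldsymbol i\theta},-e^{-\boldsymbol i\theta},1)$ lies in a hole, whereas its center is $q(1,0,1)$. Holes of five forms need not be convex.

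Theorem 2.3 also needs a restriction on $n$. It fails for a basis of $\mathcal H^2$, and for the surjective Hopf map $\Re^4\to\Re^3$.

## 3 Proofs of the Main Results

We first collect the tools. The following is a version of Yuan's lemma for planes. Over $\mathbf C$ it is closely related to the Li–Sze description of higher-rank numerical ranges [11]. Appendix A proves it for both fields.

**Lemma 3.1.** *If $G,V\in\mathcal H^n$ and $\lambda_2((1-\theta)G+\theta V)<0$ for all $\theta\in[0,1]$, then $G$ and $V$ are both negative definite on some plane.*

We use three elementary facts.

- **(F1)** The planes on which a form $G$ is negative definite form a connected set. To see this, shrink the components along the nonnegative eigenspaces to zero and use connectedness of the Grassmannian. If this set is nonempty, every $x$ with $x^{\rm H}Gx<0$ lies in such a plane.
- **(F2)** A form on a space of dimension at least three is semidefinite on some plane.
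- **(F3)** If two nonsingular self-adjoint matrices have numbers of negative eigenvalues differing by $k$, the determinant has at least $k$ roots, counted with multiplicity, on the segment between them.

For a plane $P$, let $\mathcal A_P$ be the restriction of $\mathcal A$ to the $m$-dimensional space of self-adjoint matrices with range in $P$. If $\mathcal A_P$ is invertible, put
$$L_P=\{\mathcal A(X):X\succeq0,\ \operatorname{Range}(X)=P\}.$$
This is an open convex cone, and
$$\partial L_P=q(P)\subseteq R.\tag{3.1}$$
We say that $P$ *encloses* $a$ if $\mathcal A_P$ is invertible and $a\in L_P$. We call $P$ *$y$-negative* if $A(y)|_P\prec0$, and we set $N_P=\{y:A(y)|_P\prec0\}$. If $\mathcal A_P$ is invertible, then $N_P\neq\emptyset$ and $N_P^\circ=\overline{L_P}$, by self-duality of the semidefinite cone.

**Lemma 3.2.** *Let $a\notin R$.*

*(a) If $a=\mathcal A(X)$ with $X\succeq0$, then some plane in $\operatorname{Range}(X)$ encloses $a$.*

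*(b) If one $y$-negative plane encloses $a$, then all $y$-negative planes do.*

*Proof.* Part (a) is the usual rank reduction [13]. Among the positive semidefinite solutions with range in $\operatorname{Range}(X)$, take $X'$ of least rank $r$. Then $r\geq2$. The map $\mathcal A$ is injective on matrices with range in $\operatorname{Range}(X')$, since moving along a kernel element would lower the rank. Hence $\dim\mathcal H^r\le m$, so $r=2$.

For (b), enclosing $a$ is an open condition on the plane. Suppose that planes $P_k$ enclose $a$ and converge to a $y$-negative plane $P$. Write $a=\mathcal A(X_k)$ with $X_k\succeq0$ of range $P_k$. For some $\epsilon>0$ and all large $k$,
$$\langle y,a\rangle=A(y)\bullet X_k\le-\epsilon\operatorname{tr}X_k .$$
So $X_k$ has a limit point $X\succeq0$ with range in $P$ and $\mathcal A(X)=a$. By (a), $P$ encloses $a$. Now apply (F1). □

**Proposition 3.3.** *Suppose that $a\notin R$ is enclosed by an $e$-negative plane. Let $\Lambda$ be the component of $D$ containing $e$, and let $U$ be the component of $\Re^m\setminus R$ containing $a$. Then $U$ is a convex cone in $K$, it is determined by $\Lambda$, and $\overline U=\Lambda^\circ$.*

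*If the $A_i$ have no common null vector, then $\Lambda$ is a hyperbolicity cone of $\det A(y)$, and on it $A(y)$ has two negative and $n-2$ positive eigenvalues.*

*Proof.* **Step 1: the hole.** Let $\mathcal P$ be the set of planes that are $y$-negative for some $y\in\Lambda$. A $y$-negative plane stays negative when $y$ moves slightly. By Lemma 3.2(b), the property that the $y$-negative planes enclose $a$ is therefore locally constant on $D$. Hence every $P\in\mathcal P$ encloses $a$. We claim that
$$U=\bigcap_{P\in\mathcal P}L_P.\tag{3.2}$$
By (3.1), the connected set $U$ lies in each $L_P$. Conversely, suppose that $q(x)$ lies in the intersection. Then $x^{\rm H}A(e)x=\langle e,q(x)\rangle<0$. By (F1), $x$ lies in an $e$-negative plane $P$, and then $q(x)\in\partial L_P$, a contradiction. So the intersection is a convex set that contains $a$ and misses $R$. This proves (3.2).

For $P\in\mathcal P$ the convex set $N_P\subseteq D$ meets $\Lambda$, so $\Lambda=\bigcup_{P\in\mathcal P}N_P$. Consequently $\Lambda^\circ=\bigcap\overline{L_P}$. This equals $\overline U$, because $b+\epsilon a\in U$ for every $b\in\bigcap\overline{L_P}$ and $\epsilon>0$.

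**Step 2: the inertia.** From now on assume that there is no common null vector. Let $e$ be any point of $\Lambda$ and put $G=A(e)$. Then $\langle e,a\rangle<0$. Let $V=A(v)$ with $0\ne v\perp a$. For $P\in\mathcal P$, the form $V|_P$ is nonzero and annihilates a positive definite matrix on $P$. Therefore
$$V\text{ is indefinite on every plane on which }G\prec0.\tag{3.3}$$
By (F2), $G$ has exactly two negative eigenvalues.

Suppose that $Gx=0$ with $x\neq0$. Take any $e$-negative plane $P$ and put $T=P\oplus\mathbf Fx$. The planes in $T$ that do not contain $x$ are $e$-negative, and they are dense among the planes in $T$. By (3.3), $V|_T$ is definite on no plane, so it has a null vector. Every plane in $T$ through that vector is degenerate for $V$, and so contains $x$. Thus the null vector is a multiple of $x$, and $Vx\perp P$.

The $e$-negative planes span $\mathbf F^n$, so $Vx=0$. This holds for all $v\perp a$. Since also $Gx=0$, the vector $x$ is a common null vector, which is excluded. Hence $G$ is nonsingular.

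**Step 3: real roots.** With $G,V$ as above, suppose that $Vx=\mu Gx$ with $0\neq x\in\mathbf C^n$ and $\mu\notin\Re$. Then $x^{\rm H}Gx=x^{\rm H}Vx=0$. Let $M=(Gx)^\perp\subset\mathbf C^n$.

For any real $(\alpha,\beta)\neq0$, the matrix $C=\alpha G+\beta V$ satisfies $x^{\rm H}Cx=0$, $Cx\neq0$ and $(Cx)^\perp=M$. Splitting off a two-dimensional subspace of signature $(1,1)$ through $x$ shows that $C|_M$ has exactly one negative eigenvalue fewer than $C$. In particular, $u^{\rm H}Gu<0$ for some $u\in M$.

By (3.3) and Lemma 3.1, there are $\theta_\pm\in(0,1]$ such that the matrices $(1-\theta_\pm)G\pm\theta_\pm V$ have at most one negative eigenvalue each. Both are then positive semidefinite on $M$. Evaluating them at $u$ forces $\theta_+=\theta_-=1$. Hence $\operatorname{rank}V\le2$.

The complex null space of $V$ lies in $M$ and does not contain $x$, so $M=\operatorname{Null}(V)\oplus\mathbf Cx$. Removing the $x$-component of $u$ gives $z$ with $Vz=0$ and $z^{\rm H}Gz<0$. Taking the real or imaginary part if necessary, we may assume $z\in\mathbf F^n$. An $e$-negative plane through $z$ now contradicts (3.3).

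Every vector of $\Re^m$ has the form $v+se$ with $v\perp a$, so $\det A(y)$ is hyperbolic with respect to $e$. The determinant does not vanish on $\Lambda$. It vanishes on $\partial\Lambda$, where $\lambda_2=0$. Hence $\Lambda$ is the hyperbolicity cone of $e$. □

### 3.1 Proof of Theorem 2.1

The supergradients of the finite concave function $\lambda_1(H(y))$ at $y^*$ are the vectors $(B_i\bullet X)_{i\geq1}$ with $X\succeq0$, $\operatorname{tr}X=1$ and $\operatorname{Range}(X)\subseteq E$. By optimality of $y^*$, one such $X$ satisfies
$$H(y)\bullet X\le d\qquad\text{for all }y\in\mathcal Y.\tag{3.4}$$
If $\dim E=1$, then $X=xx^{\rm H}$ and $f(x)\le d$, so $p=d$. Assume from now on that $\dim E\ge2$.

*Some ray has $\phi(v)\le p$.* We may assume $p<\infty$. Let $x$ be a minimizer, which exists because $f$ is lower semicontinuous. Choose a unit vector $u\in E$ orthogonal to $x$. The equation $u^{\rm H}B(v)x=0$ imposes $m-2$ real linear conditions on $v\in\Re^{m-1}$, so it has a unit solution. Choose its sign so that $u^{\rm H}B(v)u\le0$.

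For $y\in S_v$, the form $H(y)$ is diagonal in the orthonormal pair $x,u$. Its two diagonal entries are at most $p$ and $d$, respectively. By the Courant–Fischer theorem, $\phi(v)\le p$.

*Every ray has $\phi(v)\ge p$.* If $p=d$, this follows from $\lambda_2(H(y^*))=d$. Otherwise fix $t\in(d,p)$ and use the tuple $(B_0-tI,B_1,\dots,B_{m-1})$ for the $A_i$. Then $A(1,y)=H(y)-tI$. Put
$$\mathcal C=\{c\in\Re^m:\langle(1,y),c\rangle\le0\ \ \forall y\in\mathcal Y\}.$$
Since $f>t$ on the sphere, $q(x)\notin\mathcal C$ for $x\neq0$. In particular $q(x)\ne0$ for $x\neq0$. So $R$ is closed and there is no common null vector.

Let $a=\mathcal A(X)$. By (3.4), $\langle(1,y),a\rangle\le d-t<0$ on $\mathcal Y$. Thus $a\in\mathcal C$ and $-a\notin\mathcal C$, so $\mathcal C\setminus\{0\}$ is star-shaped about $a$. This set misses $R$.

By Lemma 3.2(a), a plane in $E$ encloses $a$. That plane is $e$-negative for $e=(1,y^*)$, so Proposition 3.3 applies. The hole $U$ is open and contains $\mathcal C\setminus\{0\}$. Since $\overline U=\Lambda^\circ$,
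$$\langle z,c\rangle<0\qquad\text{for all }z\in\overline\Lambda\setminus\{0\},\ c\in\mathcal C\setminus\{0\}.\tag{3.5}$$

Taking $c=(-1,0,\dots,0)$ shows that the first coordinate is positive on $\overline\Lambda\setminus\{0\}$. Hence the open convex set $\Omega_t=\{y:(1,y)\in\Lambda\}$ is bounded. If a point $y\in\overline{\Omega_t}$ were outside $\mathcal Y$, separation would give $c\in\mathcal C$ with $\langle(1,y),c\rangle>0$, contrary to (3.5). So $\overline{\Omega_t}\subseteq\mathcal Y$.

We have $\lambda_2(H(y))<t$ on $\Omega_t$ and $\lambda_2(H(y))=t$ on its boundary. Every ray from $y^*$ crosses this boundary, so $\phi(v)\ge t$. Letting $t\uparrow p$ proves (2.1).

*Parts (a) and (b).* The matrix $H(y^*)-tI$ has $n-2$ positive eigenvalues for every $t\in(d,p)$, which gives (a). The component in (b) is $\Omega_t$, so the supremum in (2.2) is at least $p$. It is at most $p$ by (2.1), since every $S_v$ meets every $\partial\Omega$.

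*Part (c).* Let the segments $[y^*,y_k]$ exhaust $S_v$. Apply Lemma 3.1 to $H(y^*)-(\phi(v)+1/k)I$ and $H(y_k)-(\phi(v)+1/k)I$. Any limit point of the resulting planes is a plane $P$ as required.

Now restrict all forms to $E+P$. By (3.4), $y^*$ is still dual optimal, and its least eigenvalue is still multiple. The restricted second eigenvalue is at most $\phi(v)$ on $S_v$. Formula (2.1) for the restricted problem gives the vector $x$. □

### 3.2 Proof of Theorem 2.2

If $a\in K\setminus R$, Lemma 3.2(a) gives a plane $P$ enclosing $a$, and we may choose $e\in N_P$. Proposition 3.3 then gives (b) and the convexity in (a).

For (c), let $e\in\Lambda$ and let $P$ be any $e$-negative plane. The cone $\{y:A(y)|_P\preceq0\}=\overline{N_P}$ lies in $\overline\Lambda$, so $\langle y,a\rangle<0$ on its nonzero elements. Hence it contains no line, $\mathcal A_P$ is invertible, and $a\in L_P\subseteq K$. If $a=q(x)$, then (F1) lets us choose $P\ni x$, contradicting (3.1).

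It remains to count the holes. Distinct holes have distinct cones $\Lambda$. Let $\Lambda,\Lambda'$ be two of these cones, with $\Lambda'\ne\pm\Lambda$, and take $e\in\Lambda$, $e'\in\Lambda'$. In $\operatorname{span}(e,e')$, the cones $\Lambda,\Lambda',-\Lambda,-\Lambda'$ cut out four disjoint open sectors in this cyclic order. Let the first two sectors be bounded by the unit vectors $b_1,b_2$ and $b_3,b_4$, in the same order.

We claim that $b_4=-b_1$. Otherwise some linear function $\ell$ is positive at all four $b_i$. Choose a small $\epsilon>0$ for which $A(y)+\epsilon\ell(y)I$ is nonsingular at the six successive points
$$b_1,\quad e,\quad b_2,\quad e',\quad b_4,\quad -b_1.$$
Since $\lambda_2(A(b_i))=0$, its numbers of negative eigenvalues at these points are
$$\le1,\quad 2,\quad \le1,\quad 2,\quad \le1,\quad \ge n-1.$$
By (F3), its determinant has at least $n+2$ roots on a half-circle. This is impossible for a nonzero binary form of degree $n$.

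Thus every segment from $\Lambda'$ to $-\Lambda$ lies in their union, except for one point common to their boundaries. These points lie on a hyperplane $\{h=0\}$ separating the two cones. As $e'$ varies, they fill an open subset of this hyperplane. Hence $\det A=h^kg$ with $k\geq1$ and $h\nmid g$, and some of these segments contain no zero of $g$. We draw two conclusions.

1. Up to scaling, $h$ is the only real linear factor of $\det A$ having the same sign on $\Lambda$ and $\Lambda'$.
2. The cones $\Lambda'$ and $-\Lambda$ lie in one component of $\{g\neq0\}$. This component is convex, since a factor of a hyperbolic polynomial is hyperbolic.

Suppose that there are five holes. Each of the ten pairs of their cones agrees in sign on at most one linear factor, since an opposite pair agrees on none. Each linear factor accounts for at least $\binom32+\binom22=4$ agreeing pairs. So there are at most two linear factors. There is at least one, because some pair is not opposite.

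If there are two linear factors, then two of the five cones agree on both, a contradiction. If there is just one, $h$, then it has the same sign on three cones $\Lambda_1,\Lambda_2,\Lambda_3$. By conclusion 2, both $\Lambda_1$ and $\Lambda_2$ lie in the convex component of $\{g\ne0\}$ that contains $-\Lambda_3$. A segment from $\Lambda_1$ to $\Lambda_2$ then avoids the zeros of both $g$ and $h$. So $\Lambda_1=\Lambda_2$, again a contradiction. □

### 3.3 Proof of Theorem 2.3

The hypothesis implies that $R$ is closed and that there is no common null vector.

**Step 1: $\Re^m\setminus R$ is connected.** We first show that the common zero set $Z$ of any $m-2$ forms is connected in projective space when $n\ge3$. Compare [12].

Suppose that $Z$ is the disjoint union of nonempty closed sets $Z'$ and $Z''$. The set of planes meeting both is nonempty and closed. Under $x\mapsto xx^{\rm H}$, the points of $Z$ in a plane form the intersection of a sphere in $\Re^{m-1}$ with an affine space given by $m-2$ equations. This intersection is disconnected only if the equations are independent and define a line through the interior of the sphere. In that case the two intersection points vary continuously with the plane, and each of the forms is indefinite on the plane. So the set of planes meeting both $Z'$ and $Z''$ is also open, and hence contains every plane. This contradicts (F2).

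Now let $a,b\notin R$ lie in a two-dimensional subspace $\Pi\subset\Re^m$. The set $Z=\{[x]:q(x)\in\Pi\}$ is connected. Its image under $q/\|q\|$ is a connected subset of the unit circle of $\Pi$ that omits $a/\|a\|$ and $b/\|b\|$. Hence one of the arcs between these points misses $R$.

It follows from Proposition 3.3 that a hole, if one exists, is all of $\Re^m\setminus R$. In that case $K=\Re^m$. Therefore
$$K\ne\Re^m\ \Longrightarrow\ R=K.\tag{3.6}$$
If some $A(y)$ is positive definite, we obtain (i). Assume from now on that none is.

**Step 2: a distinguished combination.** Call a plane *balanced* if no $A(y)$ is positive definite on it. By separation, this means that the plane contains the range of some nonzero $Y\succeq0$ with $\mathcal A(Y)=0$. Such a $Y$ has rank two.

The kernel of $\mathcal A_P$ for a balanced plane $P$ is exactly $\Re Y$, since a larger kernel would contain a rank-one matrix. So the vectors $y$ with $A(y)|_P=0$ form a line, and every other $A(y)$ is indefinite on $P$.

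A balanced plane $P_0$ exists. Indeed, separation gives $Y\succeq0$ with $\mathcal A(Y)=0$ and $\operatorname{tr}Y=1$. Rank reduction brings its rank down to two, because $\dim\mathcal H^3>m+1$. Choose $e\ne0$ such that $G=A(e)$ vanishes on $P_0$.

Among the planes on which $G$ vanishes, being balanced is a closed condition. It is also open, since it says that $A(v)$ is indefinite for all unit $v\perp e$. Changing the sign of $e$ if needed and applying a congruence, write $G=\operatorname{diag}(I_{k_+},-I_{k_-},0_{k_0})$ with $k_+\ge k_-$. Every subspace on which $G$ vanishes lies in a subspace
$$M_T=\{(Tu,u,w):u\in\mathbf F^{k_-},\ w\in\mathbf F^{k_0}\},\qquad T:\mathbf F^{k_-}\to\mathbf F^{k_+}\text{ an isometry}.$$

If $P_0\subseteq M_T$, connectedness makes all planes in $M_T$ balanced. By (F2), $k_-+k_0=2$, and so $k_+=n-2$. The isometries $T$ form a connected set, because either $\mathbf F=\mathbf C$ or $k_+>k_-$. Consequently,
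$$A(v)\text{ is indefinite on every plane on which }G\text{ vanishes, for all }v\notin\Re e.\tag{3.7}$$

Suppose that $k_-=0$. Then $G\succeq0$ has rank $n-2$, and $K\subseteq\{b:\langle e,b\rangle\ge0\}$. The map $\mathcal A_{P_0}$ has image $e^\perp$ and a positive definite matrix on $P_0$ in its kernel, so $e^\perp\subseteq K$. Since $G\ne0$, the cone $K$ is the whole half-space, and (3.6) gives (ii). Assume from now on that $G$ is indefinite.

**Step 3: surrounding $e$.** Let $\mathcal N=\{y:\lambda_2(A(y))>0\}$. This is an open cone containing no multiple of $e$.

For $v\notin\Re e$, the line $v+\Re e$ meets $\mathcal N$. Otherwise Lemma 3.1, applied to $A(v)\pm kG-I/k$, gives planes on which both matrices are negative definite. On a limit of these planes as $k\to\infty$, we have $G=0$ and $A(v)\preceq0$. This contradicts (3.7).

Let $\Sigma$ be the unit sphere of $e^\perp$. Let $\Sigma_\pm$ be the set of $v\in\Sigma$ for which $\pm e$ is a sum of two elements of $\mathcal N\cap\operatorname{span}(e,v)$. These two elements are necessarily independent, so both sets are open. They cover $\Sigma$: add a point of $\mathcal N$ on $v+\Re e$ to one on $-v+\Re e$, perturbing one of them if the sum is zero. We claim that one of the sets is all of $\Sigma$.

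If $v\in\Sigma_+\cap\Sigma_-$, then by Carathéodory's theorem $0$ is a convex combination of at most three elements of $\mathcal N\cap\operatorname{span}(e,v)$. Each corresponding form is positive definite on a hyperplane. For $n\ge4$, three hyperplanes share a nonzero vector, which is a contradiction. So the two sets are disjoint, and the claim follows from connectedness of $\Sigma$.

For $n=3$ we have $\mathbf F=\mathbf C$, and $G$ has one positive eigenvalue, one negative eigenvalue and a null vector $x_0$. Consider two cases for $v\in\Sigma$.

- Suppose that $x_0^{\rm H}A(v)x_0\neq0$. Replacing $v$ by $-v$, we may take this number to be positive. Then $v+\mu e\in\mathcal N$ for all large $|\mu|$, so $v$ lies in both sets.
- The remaining $v$ form a great circle, since $0\neq q(x_0)\perp e$. For such $v$, choose a plane $M\ni x_0$ orthogonal to $A(v)x_0$. Every form in the pencil of $G$ and $A(v)$ has $x_0$ as a null vector on $M$. Those coming from $\mathcal N$ are not negative semidefinite on $M$, so they are positive semidefinite and nonzero there. A sum of them cannot vanish, so $v$ lies in only one set.

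The great circle is connected, so it lies in one of the two sets. This proves the claim for $n=3$.

**Step 4: the hole.** Choose the sign of $e$ so that $\Sigma_+=\Sigma$. Being a sum of two forms from $\mathcal N$, the matrix $G$ has at least $n-2$ positive eigenvalues. It has no more, as it vanishes on $P_0$.

If $G$ has a null vector $x_0$, replace $e$ by $e-\epsilon q(x_0)$ with small $\epsilon>0$. Now $A(e)$ has two negative and $n-2$ positive eigenvalues. By compactness of $\Sigma$, every two-dimensional subspace through $e$ still contains points $y',y''\in\mathcal N$ with $e$ strictly inside the sector they span. After a small perturbation, $A(y')$ and $A(y'')$ are nonsingular.

At $y',e,y'',-y'$ the numbers of negative eigenvalues are $\le1,\ 2,\ \le1,\ \ge n-1$. By (F3), the three successive arcs contain at least $1$, $1$ and $n-2$ roots of the determinant. These are all $n$ roots. So $\det A$ is hyperbolic with respect to $e$, and $\lambda_2=0$ at the unique root on each of the first two arcs.

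The hyperbolicity cone of $e$ is therefore a component of $D$, and its closure contains no line. Theorem 2.2(c) produces a hole. By Step 1 and Theorem 2.2(b), case (iii) holds. The three cases exclude one another because of the shape of $R$. □

## 4 Applications to the Hard Case

### 4.1 Radar code design and robust beamforming

The radar problem of [2, Section 4.1] maximizes $c^{\rm H}R_0c$ over unit vectors $c\in\mathbf C^n$, subject to three constraints $c^{\rm H}R_ic\ge\delta_i$. Put
$$M(y)=R_0+\sum_{i=1}^3y_i(R_i-\delta_iI).$$
Assume, as in [2], that the dual is solvable, and let $y^*\geq0$ minimize $\lambda_n(M(y))$ over $\Re^3_+$. In the hard case this eigenvalue is multiple. Theorem 2.1, applied to $H=-M$, gives the optimal value exactly:
$$\max_{\|v\|=1}\ \inf\{\lambda_{n-1}(M(y^*+sv)):s\ge0,\ y^*+sv\ge0\}.$$
An optimal code lies in a subspace of dimension at most four, obtained from an optimal ray by Theorem 2.1(c).

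In the homogenized beamforming problem of [2, Section 4.2], the two equality constraints add up to a norm constraint. After scaling, Theorem 2.1 applies with $\mathcal Y=\Re\times\Re_+^2$ whenever the dual is solvable.

### 4.2 The CDT problem

Consider minimizing a real quadratic function of $w$ subject to $\|w\|\le1$ and a second quadratic inequality. Introduce a slack variable $\sigma$ and a homogenizing variable $\tau$. The problem becomes homogeneous on the sphere $\|w\|^2+\sigma^2+\tau^2=2$, with the equality $\|w\|^2+\sigma^2-\tau^2=0$ and one inequality. This is the real case of Theorem 2.1 with $\mathcal Y=\Re\times\Re_+$. If the dual is solvable and there is a gap, (2.1) expresses the optimal value as a minimum over a single angle.

## 5 Theoretical Implications

### 5.1 Yuan's lemma without a definite combination

The extension of Yuan's lemma in [2, Theorem 5.2] assumes a positive definite combination. Taking a simplex for $\mathcal Y$ in Theorem 2.1 removes this assumption and evaluates the minimax in all cases.

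**Corollary 5.1.** *Let $A_1,\dots,A_m\in\mathcal H^n$, and let $\mu^*$ maximize $\lambda_1(A(\mu))$ over the standard simplex $\Delta\subset\Re^m$. If this eigenvalue is simple, it equals $\min_{\|x\|=1}\max_ix^{\rm H}A_ix$. Otherwise*
$$\min_{\|x\|=1}\ \max_i\ x^{\rm H}A_ix=\min_{\mu'\in\partial\Delta}\ \max_{\mu\in[\mu^*,\mu']}\lambda_2(A(\mu)),$$
*where $\partial\Delta$ is the relative boundary.*

### 5.2 Joint numerical ranges

The set $W=\{q(x):\|x\|=1\}$ of four Hermitian forms need not be convex. It nevertheless keeps two consequences of convexity.

**Corollary 5.2.** *Let $n\ge3$ if $\mathbf F=\mathbf C$, and $n\ge5$ if $\mathbf F=\Re$. Every point outside $W$ is the endpoint of a ray that misses $W$, and $W$ has the Čech cohomology of a point.*

*Proof.* Let $\mathcal E\subset(\Re^m\setminus W)\times S^{m-1}$ be the open set of pairs $(b,\xi)$ for which $b+\Re_+\xi$ misses $W$.

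The fiber over $b$ consists of the unit vectors outside the range $R_b$ of the forms $A_i-b_iI$. Theorem 2.3 applies to these forms and shows that the fiber is nonempty. In cases (ii) and (iii) it is spherically convex. In case (i) it contracts along great circles to $-c$, for any unit $c\in R_b$. The fiber over $\xi$ retracts, by translation along $\xi$, onto a distant half-space.

Both projections of $\mathcal E$ are restrictions of product projections to an open set, and hence are microfibrations. A microfibration with contractible fibers is a Serre fibration [16, Lemma 2.2], and so is a weak equivalence. Thus $\Re^m\setminus W$ has the homology of $S^{m-1}$, and Alexander duality finishes the proof. □

## 6 A Solution Procedure

Theorem 2.1 replaces the random directions of [2] by a search whose dimension does not depend on $n$.

**Algorithm 1: The hard case**

**Input:** An instance with $p>d$, a dual optimum $y^*$, and a finite set of unit vectors $v$.

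1. Evaluate $\phi(v)$ on the given set, and keep a vector with the least value.
2. If this value is finite, find a plane $P$ as in Theorem 2.1(c).
3. Minimize $f$ over the unit sphere of $E+P$, a problem in at most four variables.

**Output:** A unit vector $x$ with $f(x)\le\phi(v)$.

Suppose that $\mathcal Y$ is compact, and put $L=\max_{\|v\|=1}\|B(v)\|$. By Weyl's inequality, the function $y'\mapsto\max_{y\in[y^*,y']}\lambda_2(H(y))$ is $L$-Lipschitz. Rays through an $(\epsilon/L)$-net of $\partial\mathcal Y$ therefore give $f(x)\le p+\epsilon$. For fixed $\mathcal Y$ and $L$, this takes $O(\epsilon^{-2})$ rays in the complex case and $O(\epsilon^{-1})$ in the real case. We do not claim that $\phi$ is convex, and we have not tested the procedure numerically.

## A Proof of Lemma 3.1

We use Yuan's lemma [17, Lemma 2.3] in the following form. If no convex combination of two forms is positive semidefinite, then both are negative at some common vector. The complex case follows by viewing $\mathbf C^n$ as $\Re^{2n}$.

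Add small positive definite matrices to $G$ and $V$ so that $G$ is invertible and $G^{-1}V$ has simple eigenvalues. The hypothesis persists by compactness, and it suffices to prove the conclusion for the new pair.

The space $\mathbf F^n$ now splits into blocks that are mutually orthogonal for both forms. There is a line for each real eigenvalue and a plane for each pair of nonreal eigenvalues. On such a plane every nonzero real combination of $G$ and $V$ is nonsingular. Since it can be joined to its negative through nonzero combinations, it is indefinite.

Call a block *good* if it contains a vector at which both forms are negative. By Yuan's lemma, all the planes are good. Each good block contributes exactly one negative eigenvalue to $(1-\theta)G+\theta V$ for every $\theta\in[0,1]$. If there are two good blocks, we are done.

Otherwise let $k\in\{1,2\}$ be two minus the number of good blocks. On each remaining line, the set of $\theta$ for which $(1-\theta)G+\theta V$ is negative is empty, or an interval $[0,\alpha)$, or an interval $(\beta,1]$. By hypothesis, every $\theta\in[0,1]$ lies in at least $k$ of these intervals. Taking $\theta=0$ and $\theta=1$ shows that there are at least $k$ intervals of each kind.

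Order their endpoints as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. For $i\le k$, the point $\alpha_i$ lies in at most $i-1$ intervals of the first kind. It therefore lies in at least $k+1-i$ intervals of the second kind, so $\beta_{k+1-i}<\alpha_i$. The two corresponding intervals cover $[0,1]$. By Yuan's lemma, the sum of the two corresponding lines contains a vector at which both forms are negative.

These $k$ pairs of lines are disjoint. Together with the good blocks, they supply two vectors that are negative for both forms and orthogonal for both forms. Their span is the required plane. □
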